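# Admissibility of Power Tuning in Prediction-Powered Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the standard prediction-powered estimator of a mean can be uniformly improved in finite samples. We work in the Gaussian model. With one prediction whose population mean is known, the estimator that plugs in the least squares tuning weight is admissible, given at least six labels. We show that it becomes inadmissible when that mean is estimated from a finite unlabeled sample, however large. We give a closed-form estimator with strictly smaller mean squared error (MSE) at every value of the unknown means, variances and correlation, and extend it to regression adjustment in randomized experiments.

We then determine how pessimistic the tuning must be when the noise levels are known. Consider weights that shrink the least squares slope by a factor of about $1-a/t^2$, where $t$ is its standardized value. With one prediction, all such weights with $a<5$ are inadmissible, and an admissible one exists for every $a\ge5$. With two or more predictions, no finite $a$ suffices.

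## 1. Introduction

**Motivation.** A small labeled sample is often accompanied by a larger sample on which only a prediction of the label is available. The usual estimator adjusts the labeled mean by a multiple of the imbalance in the predictions. The multiple is chosen to minimize an estimated variance, a step known as power tuning. The same estimator appears in three settings.

**Example 1: Prediction-powered inference.** A few human annotations are combined with many machine-generated ones, for instance to evaluate a model (Angelopoulos et al., 2023a,b).

**Example 2: Semi-supervised mean estimation.** With the least squares weight, the estimator is the double-sampling regression estimator (Cochran, 1977). It is also the Gaussian maximum likelihood estimator with missing labels (Anderson, 1957) and the semi-supervised least squares estimator (Zhang et al., 2019).

**Example 3: A/B testing.** Pre-experiment measurements are used to reduce the variance of an estimated treatment effect (Deng et al., 2013; Lin, 2013). Each arm then serves as an unlabeled sample for the other.

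An estimator is *inadmissible* if another has no larger MSE at any parameter value and smaller MSE at some. Brown (1990) proved that the least squares estimator is inadmissible with two or more covariates of known mean. In the basic prediction-powered problem there is one covariate, and its mean is unknown. To our knowledge, admissibility in this case has not been settled, nor is it known how much regularization an admissible weight requires.

**Challenge.** Both the target and the weight are scalars, so there is no three-dimensional vector to shrink in the manner of James and Stein (1961). An improvement must exploit the interaction between the slope and the mean of the predictions. The error in that mean is multiplied by the slope, which makes the associated differential inequality degenerate.

**Contributions.** Write $r$ for the number of predictions per unit and $N$ for the unlabeled sample size.

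**Methodologically,** we construct a closed-form estimator that strictly dominates the plug-in estimator for $r=1$, every finite $N\ge1$ and at least four labels. It requires no knowledge of the variances. The same formula improves the regression-adjusted estimator of an average treatment effect.

**Theoretically,** we identify the exact order of shrinkage at which admissibility becomes possible for finite $N$. Table 1 summarizes the results.

*Table 1: Admissibility of tuned estimators. Statements about the order (Definition 3) assume known noise levels.*

| | Prediction mean known ($N=\infty$) | $1\le N<\infty$ |
|---|---|---|
| $r=1$, plug-in weight | Admissible with at least six labels | **Inadmissible** |
| $r=1$, smallest admissible order $a\ge0$ | $0$ | **Exactly $5$** |
| $r\ge2$, admissible weight of finite order | Exists | **Does not exist** |

## 2. Related Work

**Prediction-powered inference.** See Song et al. (2026) for a review. Work on tuning falls into three groups.

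1. *Asymptotic tuning.* Angelopoulos et al. (2023b) choose the weight that minimizes the asymptotic variance.
2. *Finite-sample behavior.* Mani et al. (2025) show that, for Gaussian data, tuning beats the labeled mean only when the correlation exceeds a threshold of order $n^{-1/2}$. Eyre and Madras (2024) regularize the weight when labels are scarce.
3. *Many tasks.* Li and Ignatiadis (2025) and Emmenegger et al. (2026) share information across estimation problems.

**Remark 1.** The second group is closest to this paper. Its main benchmark is the labeled mean. We compare a tuned estimator with all estimators, on a single task and at all parameter values simultaneously.

**Inadmissibility in regression.** Stein (1960) and Baranchik (1973) improve on least squares prediction with at least three random covariates. Brown (1990) treats the intercept, which is our problem with $N=\infty$. Richards and Yamada (2010) establish a Stein effect for the whole mean vector under monotone missingness. Stein effects in two dimensions are known in other models (Berger, 1980).

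**Admissibility and recurrence.** The connection between admissibility, diffusions and differential inequalities is due to Brown (1971, 1979). We use the integration by parts identities of Stein (1981) and Efron and Morris (1976). Our closed-form correction is built from a regularization of the known gauge for the operator $\partial_t^2+t^2\partial_z^2$ (Grushin, 1970; Garofalo, 1993). Our admissibility proofs combine the method of Blyth (1951), the posterior-resampling bound of Eaton (1992, 2001) and the Fourier criterion of Chung and Fuchs (1951).

## 3. Estimators in the Semi-supervised Setting

**Summary.** We define the plug-in estimator, a corrected version of it, and a family of pessimistic weights.

**Data.** We observe $n\ge r+1$ labeled pairs $(F_i,Y_i)$ and $N\ge1$ further predictions $F_i\in\mathbb R^r$. Units are independent, with
$$F_i\sim\mathcal N(\mu,\Sigma),\qquad Y_i\mid F_i\sim\mathcal N\big(\theta+\beta^\top(F_i-\mu),\sigma^2\big),$$
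where $\Sigma\succ0$ and $\sigma>0$. For $r=1$ we write $\Sigma=\tau^2$. Put $M=n+N$ and $\kappa=N/(nM)$. We use the following statistics:

- $\bar Y$, the mean of the labels;
- $x$, the mean of all $M$ predictions;
- $\Delta$, the mean of the labeled predictions minus $x$;
- $S$, the centered scatter matrix of the labeled predictions;
- $b$ and $u$, the slope and residual sum of squares in the least squares regression of $Y$ on $(1,F)$.

The case $N=\infty$ means that $\mu$ is known, $x=\mu$ and $\kappa=1/n$.

**Objective.** We estimate $\theta=\mathbb EY$ under squared error.

Write $\xi=x-\mu$ and $\zeta=b-\beta$. Standard normal theory gives
$$\bar Y=\theta+\beta^\top(\xi+\Delta)+\varepsilon. \tag{1}$$
Given $S$, the variables $\xi\sim\mathcal N(0,\Sigma/M)$, $\Delta\sim\mathcal N(0,\kappa\Sigma)$, $\zeta\sim\mathcal N(0,\sigma^2S^{-1})$, $\varepsilon\sim\mathcal N(0,\sigma^2/n)$ and $u\sim\sigma^2\chi^2_{n-r-1}$ are independent.

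**Definition 1 (Weighted Estimator).** For a possibly data-dependent weight $w$, let $\widehat\theta_w=\bar Y-w^\top\Delta$. The *plug-in estimator* is $\widehat\theta_b$.

If $w$ depends only on $b$, $u$ and the centered predictions $F_i-x$, then (1) yields
$$\mathrm{MSE}(\widehat\theta_w)=\frac{\sigma^2}{n}+\frac{\beta^\top\Sigma\beta}{M}+\mathbb E\big[\{(w-\beta)^\top\Delta\}^2\big]. \tag{2}$$
The oracle weight is therefore $\beta$, and the last term is the cost of tuning.

**The proposed estimators.** On $\mathbb R^2$, define
$$Q=(1+t^2)^2+4z^2,\qquad A=\frac{2tz}{Q},\qquad B=\frac{t(1+t^2)}{Q},\qquad \varphi=\frac{1+t^2}{Q}.$$
Subscripts $t$ and $z$ denote partial derivatives. For an integer $k\ge2$, put
$$D^{(k)}=B+\Big(1+\frac{t^2}{k+1}\Big)A_z,\qquad\text{where } A_z=\frac{2t(Q-8z^2)}{Q^2}.$$

**Definition 2 (Corrected Estimator).** For $r=1$ and $N<\infty$, let $s^2=u/(n-1)$, $t=b\sqrt S/s$ and $z=x\sqrt{MN/S}$. The corrected estimator is
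$$\widetilde\theta=\bar Y-\Big(b-\frac{s\,D^{(n-2)}(t,z)}{14\sqrt S}\Big)\Delta-\frac{s}{14}\sqrt{\frac\kappa n}\,A(t,z).$$

The first correction adjusts the weight. The second shrinks the product $bx$, which enters $\widehat\theta_b$ when the fitted line is evaluated at $x$. One may replace $x$ by $x-x_0$ in the definition of $z$, for any fixed guess $x_0$ of $\mu$.

We next consider changing only the weight.

**Definition 3 (Regular Weight and Its Order).** A weight is *regular* if
$$w=b+\sigma^2S^{-1}\nabla_b\log m(b,S)$$
for a positive measurable $m$ such that $\log m(\cdot,S)$ is Lipschitz for each $S$. Its *order* is
$$a(S)=\limsup_{|b|\to\infty}\frac{-\log m(b,S)}{\log|b|}.$$

For $r=1$, every measurable $w(b,S)$ with $w-b$ bounded in $b$ is regular, as one sees by integrating $w-b$. Its order is at most $\limsup_{|b|\to\infty}Sb(b-w)/\sigma^2$, with equality when the limit exists.

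Write $\langle b\rangle=(1+|b|^2)^{1/2}$ and, for known $\sigma$, $t^2=b^\top Sb/\sigma^2$. The plug-in weight has order zero. Each of the following has order $a$.

- **The pessimistic weight** $b\,t^2/(t^2+a)$. For $r=1$, it equals $cb$, where $c$ minimizes $(1-c)^2b^2+ac^2\sigma^2/S$. This is the estimated MSE of $cb$ with its variance inflated by the factor $a$.
- **The James–Stein weight** $(1-a/t^2)_+\,b$.
- **The posterior weight** $w^{(a)}$, the posterior mean of $\beta$ given $(b,S)$ under the possibly improper prior $\langle\beta\rangle^{-a}d\beta$, for $a\ge0$. Here $m$ is a Gaussian smoothing of $\langle\cdot\rangle^{-a}$. Hence $|\nabla\log m|\le a$, and $m$ is comparable to $\langle b\rangle^{-a}$ for each $S$.

## 4. Extension to Randomized Experiments

Consider two arms of fixed sizes $n_0,n_1\ge4$, and let $M=n_0+n_1$. Units are independent, and each has a covariate $F\sim\mathcal N(\mu,\tau^2)$. In arm $i$,
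$$Y\mid F\sim\mathcal N\big(\theta_i+\beta_i(F-\mu),\sigma^2\big).$$
All parameters are unknown, and the target is $\theta=\theta_1-\theta_0$. With subscripts denoting within-arm statistics and $x$ the overall covariate mean, the regression-adjusted estimator (Lin, 2013) is
$$\widehat\theta_{\rm adj}=\{\bar Y_1-b_1(\bar F_1-x)\}-\{\bar Y_0-b_0(\bar F_0-x)\}.$$
Conditionally on $S_1/(S_0+S_1)$, its error has the same form as that of $\widehat\theta_b$, with slope $\beta_1-\beta_0$. The correction in Definition 2 therefore carries over. The substitutions are listed in the proof of Corollary 1.

## 5. Theoretical Properties

**Summary.**

- **No shrinkage:** the plug-in estimator is strictly dominated, even with unknown variances.
- **One prediction:** order five is necessary for admissibility, and it is attained.
- **Several predictions:** every regular weight of finite order is inadmissible.

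### 5.1 Properties of the Plug-in Estimator

**Theorem 1 (Domination of the plug-in estimator).** *Let $r=1$, $n\ge4$ and $1\le N<\infty$. For all $(\theta,\mu,\beta,\sigma,\tau)$,*
$$\mathrm{MSE}(\widetilde\theta)\le\mathrm{MSE}(\widehat\theta_b)-\frac{\kappa\sigma^2\tau^2}{14}\,\mathbb E\Big[\frac{\varphi(t,z)}{S}\Big]<\mathrm{MSE}(\widehat\theta_b).$$

By (2), the tuning cost of $\widehat\theta_b$ is $\kappa\sigma^2\tau^2\mathbb E[1/S]$. It is finite exactly when $n\ge4$, so the theorem covers every nontrivial sample size.

**Remark 2.** The guaranteed gain is modest, but it can be of the same order as the tuning cost. Let $\beta=\mu=0$, $n\to\infty$ and $N/n\to\varrho<\infty$. The ratio of the guaranteed gain to the tuning cost then tends to $\mathbb E\varphi(Z_1,\sqrt\varrho Z_2)/14>0$, where $Z_1,Z_2$ are independent standard normals. The corrected estimator is generally biased.

**Remark 3.** Angelopoulos et al. (2023b) estimate the variance of the predictions from all $M$ units. Without clipping, this gives $w=\rho b$, where $\rho$ is the ratio of the labeled to the pooled sample variance. That version is inadmissible for a simpler reason. Given the predictions, the MSE of $\rho b$ is $\rho^2\sigma^2/S+(\rho-1)^2\beta^2$. Since $\mathbb P(\rho>1)>0$, replacing $\rho$ by $\min(\rho,1)$ lowers (2).

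**Corollary 1 (Regression adjustment).** *In the setting of Section 4, a closed-form estimator has strictly smaller MSE than $\widehat\theta_{\rm adj}$ at every parameter value.*

### 5.2 Admissibility of Pessimistic Weights

**Assumption 1 (Known noise levels).** $\sigma^2$ and $\Sigma$ are known, and $(\theta,\mu,\beta)$ is unrestricted, except that $\mu$ is known when $N=\infty$.

**Theorem 2 (Necessary order).** *Suppose that Assumption 1 holds, $1\le N<\infty$ and $w$ is regular. Then $\widehat\theta_w$ is inadmissible in each of the following cases:*

*(i) $r=1$ and $\mathbb P(a(S)<5)>0$;*

*(ii) $r\ge2$ and $\mathbb P(a(S)<\infty)>0$.*

For a probability measure $G$ on $\mathbb R^r$, let $w_G$ be the posterior mean of $\beta$ given $(b,S)$ under the prior $G$.

**Theorem 3 (Admissible weights).** *Under Assumption 1, the following estimators are admissible among all estimators:*

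*(i) $\widehat\theta_{w_G}$, if $r=1$, $1\le N<\infty$ and $\sup_{\ell>0}\ell^4G(|\beta|>\ell)<\infty$;*

*(ii) $\widehat\theta_b$, if $r=1$, $N=\infty$ and $n\ge6$;*

*(iii) $\widehat\theta_{w_G}$, if $r\ge1$, $N=\infty$ and $G$ has a finite fourth moment.*

*Part (ii) also holds with unknown variances.*

Parts (ii) and (iii) reflect the classical admissibility of one- and two-dimensional location estimators (James and Stein, 1961; see also Brown, 1990). We include them for comparison and do not claim them as new.

**Corollary 2 (Sharp threshold).** *Under Assumption 1 with $1\le N<\infty$, the estimator $\widehat\theta_{w^{(a)}}$ is admissible if and only if $r=1$ and $a\ge5$.*

Thus a Student prior on a scalar slope gives an admissible estimator exactly when it has at least four degrees of freedom.

**Remark 4.** The following scaling argument explains the number five, although the proof does not rely on it. The variance of $\widehat\theta_w$ grows like $\beta^2$, which pairs slopes of size $R$ with displacements of $\theta$ of size $R^3$. For $a$ near five, a weight of order $a$ pairs them with displacements of $\mu$ of size $R^h$, where $h=(a+1)/2$. A Stein effect appears when the volume $R^{3+h}$ outgrows the squared scale $R^{2h}$. This is the condition $a<5$.

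**Remark 5.** Order at least five is necessary, but we do not claim that every weight of that order is admissible. We also do not determine the threshold for unknown variances, or classify weights of infinite order when $r\ge2$. All results concern the Gaussian model.

## Appendix A. Proofs of the Theorems in Section 5

### A.1 Notations and Auxiliary Lemmas

The letters $c$ and $C$ denote positive constants that may change between occurrences. Under Assumption 1 we take $\sigma=1$ and $\Sigma=I$. This linear change of coordinates preserves regularity and order.

**Lemma 1.** *Let $\alpha,\kappa>0$ and integers $j\ge3$, $k\ge2$ be known. Suppose that $x\sim\mathcal N(\mu,\alpha\tau^2)$, $\Delta\sim\mathcal N(0,\kappa\tau^2)$, $u\sim\sigma^2\chi_k^2$ and $(S,b)$ are independent, with $S\sim\tau^2\chi_j^2$ and $b\mid S\sim\mathcal N(\beta,\sigma^2/S)$. Let*
$$T-\theta=\beta(x-\mu)-(b-\beta)\Delta+\varepsilon,$$
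*where $\varepsilon$ is square integrable and has mean zero given $(x,\Delta,u,S,b)$. Put*
$$s^2=\frac u{k+1},\quad t=\frac{b\sqrt S}{s},\quad z=\frac{x\sqrt{\kappa(j+1)}}{\alpha\sqrt S},\quad H=\frac{sA}{\sqrt{\kappa(j+1)}}-\frac{\Delta sD^{(k)}}{\kappa\sqrt S}.$$
*Then $\mathrm{MSE}(T-\kappa H/14)\le\mathrm{MSE}(T)-\kappa\mathcal G/14$, where $\mathcal G=\sigma^2\tau^2\mathbb E[\varphi/S]$.*

The next three lemmas concern functions of $(y,x,b)\in\mathbb R\times\mathbb R^r\times\mathbb R^r$. Write
$$v=\langle b\rangle,\qquad\mathcal X=b^\top\nabla_x+|b|^2\partial_y.$$
A *certificate of order $a\ge0$* is a triple $(p,q,\gamma)$ of $C^1$ functions with values in $\mathbb R$, $\mathbb R^r$ and $(0,\infty)$. We require $p$, $q$ and their first derivatives to be bounded, and

- **(C1)** $\mathcal Xp+\operatorname{div}_bq\ge c\gamma$;
- **(C2)** $(p^2+|q|^2)v^a\le C\gamma$;
- **(C3)** $|\nabla_xp|+v|\partial_yp|+v|\partial_yq|\le C\gamma$;
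- **(C4)** $|\nabla_x\log\gamma|+|\nabla_b\log\gamma|+v|\partial_y\log\gamma|\le C$.

**Lemma 2.** *Suppose that Assumption 1 holds, $1\le N<\infty$ and a certificate of order $a$ exists. Then $\widehat\theta_w$ is inadmissible for every regular $w$ with $\mathbb P(a(S)<a)>0$.*

**Lemma 3.** *For $r=1$, a certificate exists for every $a\in[4,5)$.*

**Lemma 4.** *For $r\ge2$, a certificate exists for every $a\ge0$.*

**Lemma 5.** *Consider mutually absolutely continuous distributions indexed by $(z,\eta)$, with $z\in\mathbb R^d$, and a real target $\theta(z,\eta)$. Let $\pi=dz\,G(d\eta)$, where $G$ is a probability measure, and suppose that the posterior is proper. For fixed $z$, draw $\eta\sim G$, then the data, then $(z',\eta')$ from the posterior. Put $U=\theta(z',\eta')-\theta(z,\eta)$ and $W=z'-z$.*

*Suppose that the law of $(U,W)$ does not depend on $z$ and that $\mathbb EU^2<\infty$. Suppose also that an even continuous function $\psi$ on the unit ball, positive away from zero, satisfies*
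$$\mathbb E[U^2(1-\cos\omega^\top W)]\le\psi(\omega),\qquad\int_{|\omega|\le1}\frac{d\omega}{\psi(\omega)}=\infty.$$
*Then the posterior mean of $\theta$ is admissible.*

### A.2 Proofs

**Proof of Theorem 1.** By (1), $\widehat\theta_b-\theta=\beta\xi-\zeta\Delta+\varepsilon$. Apply Lemma 1 with $\alpha=1/M$, $j=n-1$ and $k=n-2$. Since $\kappa n=N/M$, the resulting estimator is $\widetilde\theta$. ∎

**Proof of Corollary 1.** Condition on $\rho=S_1/(S_0+S_1)$, which is independent of $(S_0+S_1,\bar F_0,\bar F_1)$. Put
$$b=b_1-b_0,\qquad\beta=\beta_1-\beta_0,\qquad S=\rho(1-\rho)(S_0+S_1),\qquad u=u_0+u_1.$$
Given the covariates, $b\sim\mathcal N(\beta,\sigma^2/S)$. With $\zeta_i=b_i-\beta_i$ and $\varepsilon_i$ the mean noise in arm $i$,
$$\widehat\theta_{\rm adj}-\theta=\beta(x-\mu)-(\bar F_1-\bar F_0)\frac{n_0\zeta_1+n_1\zeta_0}{M}+\varepsilon_1-\varepsilon_0.$$
The conditional mean of $(n_0\zeta_1+n_1\zeta_0)/M$ given $b$, $u$ and the covariates is $(n_0/M-\rho)(b-\beta)$. Hence Lemma 1 applies with $\rho(1-\rho)\tau^2$ in place of $\tau^2$, with $j=M-2$ and $k=M-4$, and with
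$$\Delta=\Big(\frac{n_0}M-\rho\Big)(\bar F_1-\bar F_0),\qquad\alpha=\frac1{M\rho(1-\rho)},\qquad\kappa=\frac{M(n_0/M-\rho)^2}{n_0n_1\rho(1-\rho)}.$$
Almost surely $\kappa>0$, so the conditional improvement is strict. The unconditional MSE of $\widehat\theta_{\rm adj}$ is finite because $n_0,n_1\ge4$. Averaging over $\rho$ proves the claim. ∎

**Proof of Theorem 2.** In case (i), some $a\in[4,5)$ satisfies $\mathbb P(a(S)<a)>0$, and Lemmas 2 and 3 apply. In case (ii), some finite $a\ge0$ does, and Lemmas 2 and 4 apply. ∎

**Proof of Theorem 3.** (i) We apply Lemma 5 with $z=(\theta,\mu)$ and $\eta=\beta$. By (1), a posterior draw is obtained as follows. Draw $\beta'$ from its posterior given $(b,S)$, draw independent copies $\xi',\varepsilon'$ of $\xi,\varepsilon$, and set
$$\mu'=x-\xi',\qquad\theta'=\bar Y-\beta'(\xi'+\Delta)-\varepsilon'.$$
The posterior mean is thus $\widehat\theta_{w_G}$. Moreover, $W=(U,V)$, where
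$$U=\beta(\xi+\Delta)-\beta'(\xi'+\Delta)+\varepsilon-\varepsilon',\qquad V=\xi-\xi'.$$
This law does not depend on $z$.

Both $\beta$ and $\beta'$ have marginal law $G$ and are independent of $(\xi,\xi',\Delta)$. Conditioning on these Gaussian factors gives $\mathbb P(|U|>\ell)\le C\ell^{-4}$. Hence $\mathbb E|U|^3<\infty$, and $\mathbb E[U^2V^2]<\infty$ by Hölder's inequality. Integrating the tail bound gives, for $0<|\omega_1|\le1$,
$$\mathbb E[U^2\min(1,\omega_1^2U^2)]\le C\omega_1^2\log(e/|\omega_1|).$$
Since $1-\cos(s+s')\le2(1-\cos s)+2(1-\cos s')$, we may take
$$\psi(\omega)=C\{\omega_1^2\log(e/|\omega_1|)+\omega_2^2\}.$$
For small $\omega_1>0$, the integral of $1/\psi$ over $|\omega_2|\le\omega_1\sqrt{\log(e/\omega_1)}$ is at least $c/\{\omega_1\sqrt{\log(e/\omega_1)}\}$. This is not integrable at zero, so Lemma 5 applies.

(ii) Take $z=(\theta,\beta)$ with the flat prior and no $\eta$. The posterior mean is $\widehat\theta_b$. Let $\zeta'$ be a conditionally independent copy of $\zeta$ given $S$. Then
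$$U=\varepsilon-\varepsilon'-(\zeta-\zeta')\Delta,\qquad W=(U,\zeta-\zeta').$$
For $n\ge6$ we have $\mathbb ES^{-2}<\infty$, so $\mathbb E|W|^4<\infty$. Lemma 5 applies with $d=2$ and $\psi=C|\omega|^2$.

An estimator dominating $\widehat\theta_b$ with unknown variances would be at least as good on the submodel $\sigma=\tau=1$. By admissibility there and strict convexity of the loss, it would equal $\widehat\theta_b$ almost everywhere, a contradiction.

(iii) Take $z=\theta$ and $\eta=\beta$. Then $W=U=(\beta-\beta')^\top\Delta+\varepsilon-\varepsilon'$ has a finite fourth moment. Lemma 5 applies with $d=1$ and $\psi=C\omega^2$. ∎

**Proof of Corollary 2.** The weight $w^{(a)}$ is regular of order $a$, so Theorem 2 gives necessity. For $r=1$ and $a\ge5$, the normalized prior satisfies the tail condition in Theorem 3(i). ∎

## Appendix B. Proofs of the Auxiliary Lemmas

**Proof of Lemma 1.** Write $D=D^{(k)}$. Direct differentiation gives
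$$tA_z+B_t=\frac{1+5t^2}{Q}-\frac{4t^2\{4z^2+(1+t^2)^2\}}{Q^2}=\varphi. \tag{3}$$
Also $A^2+B^2=t^2/Q$ and $|A_z|\le2|t|/Q$, so $|D|\le3|B|$. Together with differentiation of $\log\varphi$, this gives
$$A^2\le\varphi,\qquad D^2\le9\varphi,\qquad|t\varphi_t|\le2\varphi,\qquad|z\varphi_z|\le2\varphi. \tag{4}$$

We will use the chi-square identity $\mathbb E[uf]=\sigma^2\mathbb E[kf+2u\,\partial_uf]$. For $f=f(t,z)$ with $f$ and $tf_t$ bounded, it reads
$$\mathbb E[s^2f\mid S]=\sigma^2\,\mathbb E\Big[f-\frac{(tf)_t}{k+1}\,\Big|\,S\Big]. \tag{5}$$
All the functions of $(t,z)$ below are bounded, and $\mathbb E[1/S]<\infty$ because $j\ge3$.

*The cross term.* Write $H=H_0+H_1$, where $H_0$ is the term without $\Delta$, and let $\zeta=b-\beta$. We integrate by parts in $x$, substitute $\beta=ts/\sqrt S-\zeta$, integrate by parts in $b$, and apply (5):
$$\begin{aligned}
\mathbb E[(T-\theta)H_0]&=\beta\tau^2\,\mathbb E\Big[\frac{sA_z}{\sqrt S}\Big]=\tau^2\,\mathbb E\Big[\frac{s^2tA_z-\sigma^2A_{zt}}S\Big]\\
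&=\sigma^2\tau^2\,\mathbb E\Big[\frac{tA_z-(D-B)_t}{S}\Big].
\end{aligned}$$
Similarly,
$$\mathbb E[(T-\theta)H_1]=\tau^2\,\mathbb E\Big[\frac{\zeta sD}{\sqrt S}\Big]=\sigma^2\tau^2\,\mathbb E\Big[\frac{D_t}S\Big].$$
Adding these and using (3) gives $\mathbb E[(T-\theta)H]=\mathcal G$.

*The quadratic term.* By (4) and (5),
$$\mathbb E[s^2\varphi\mid S]\le\frac{k+2}{k+1}\sigma^2\mathbb E[\varphi\mid S]\le\frac43\sigma^2\mathbb E[\varphi\mid S].$$
Therefore $\mathbb EH_1^2=(\tau^2/\kappa)\mathbb E[s^2D^2/S]\le12\mathcal G/\kappa$.

Given $(b,x,u)$, the density of $S$ is proportional to $S^{(j-1)/2}e^{-\lambda S/2}$, where $\lambda=\tau^{-2}+\zeta^2/\sigma^2$. Integration by parts in $S$ gives
$$\tau^{-2}\mathbb E\varphi\le\mathbb E[\lambda\varphi]=\mathbb E\Big[\frac{(j-1)\varphi+t\varphi_t-z\varphi_z}S\Big]\le(j+3)\,\mathbb E\Big[\frac\varphi S\Big].$$
Hence $\mathbb EH_0^2\le\frac43\cdot\frac{j+3}{j+1}\,\mathcal G/\kappa\le2\mathcal G/\kappa$.

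Since $H_0H_1$ is odd in $\Delta$, we obtain $\mathbb EH^2\le14\mathcal G/\kappa$. The change in MSE is thus at most $-2\kappa\mathcal G/14+\kappa\mathcal G/14$. ∎

**Proof of Lemma 2.** For some integer $\ell$, the following event has positive probability: the eigenvalues of $S$ lie in $[1/\ell,\ell]$, the function $\log m(\cdot,S)$ is $\ell$-Lipschitz, and $m(\cdot,S)\ge\langle\cdot\rangle^{-a}/\ell$. The event is measurable because the last two conditions can be checked at rational points.

We modify the estimator only on this event. Condition on such an $S$ and write $m(b)=m(b,S)$. The constants below are uniform over these $S$, over $(\theta,\mu,\beta)$ and over a scale $K\ge1$ to be chosen.

Put $T_0=\theta+\beta^\top\xi+\varepsilon$. Then
$$\widehat\theta_w-\theta=(T_0-\theta)-\Delta^\top\{\zeta+S^{-1}\nabla\log m(b)\}. \tag{6}$$
For $s\in[0,1]$, define
$$P_s=\Big(\frac{T_0-s\zeta^\top\Delta}{K^3},\frac x{K^2},\frac bK\Big),\qquad H_s=\frac{Mp(P_s)-\kappa^{-1}\Delta^\top Sq(P_s)}{m(b)}.$$
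Since $T_0-\zeta^\top\Delta=\widehat\theta_b$, the variable $H_1$ is a statistic. The variable $H_0$ is used only in the analysis.

*Step 1: A deterministic reference value.* Let
$$\Gamma=\frac{\gamma(\theta/K^3,\mu/K^2,\beta/K)}{m(\beta)},\qquad Z=1+|\xi|+|\varepsilon|+|\zeta|+|\Delta|,\qquad v=\langle b/K\rangle.$$
Move from $(\theta/K^3,\mu/K^2,\beta/K)$ to $P_s$, changing the first coordinate first. Its displacement is at most $\langle\beta/K\rangle(Z+Z^2/K^3)$. By (C4) and the Lipschitz property of $\log m$,
$$J^{-1}\Gamma\le\frac{\gamma(P_s)}{m(b)}\le J\Gamma,\qquad J=\exp\{C(Z+Z^2/K^3)\}. \tag{7}$$
The variable $Z$ has Gaussian tails. Hence, for all sufficiently large $K$, we have $\mathbb E[Z^5J]\le C$ and $\mathbb EJ^{-1}\ge c$.

*Step 2: The leading term.* The triple $(T_0,x,b)$ is independent of $\Delta$, and $b$ is independent of $(T_0,x)$. Terms odd in $\Delta$ therefore vanish. Using (6) and Gaussian integration by parts in $\xi$, $\varepsilon$ and $\zeta$,
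$$\mathbb E[(\widehat\theta_w-\theta)H_0]=\frac1K\,\mathbb E\Big[\frac1{m(b)}\Big\{\frac{\beta^\top\nabla_xp}K+\frac{|\beta|^2+M/n}{K^2}\,\partial_yp+\operatorname{div}_bq\Big\}(P_0)\Big].$$
Here the derivative of $1/m$ cancels the term $\nabla\log m$ in (6).

Substitute $\beta=b-\zeta$. By (C3), the expression in braces differs from $(\mathcal Xp+\operatorname{div}_bq)(P_0)$ by at most $CZ^2\gamma(P_0)/K$. By (C1) and (7),
$$\mathbb E[(\widehat\theta_w-\theta)H_0]\ge(c/K-C/K^2)\Gamma. \tag{8}$$

*Step 3: Passing to $H_1$.* The mean value theorem, (C3) and (7) give
$$|H_1-H_0|\le CZ^3J\Gamma/(K^3v).$$
Since $|\beta|\le Kv+|\zeta|$, (6) gives $|\widehat\theta_w-\theta|\le CKvZ^2$. The expected product of these two bounds is at most $C\Gamma/K^2$. Hence (8) also holds for $H_1$. Fix $K$ large enough that
$$\mathbb E[(\widehat\theta_w-\theta)H_1]\ge c\Gamma/K.$$

*Step 4: The quadratic term.* We have $1/m(b)\le\ell K^av^a$. By (C2) and (7), $\mathbb EH_1^2\le CK^a\Gamma$.

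Consequently, for a small $\epsilon>0$ that does not depend on the parameters, the conditional MSE of $\widehat\theta_w-\epsilon H_1$ is below that of $\widehat\theta_w$ by at least $c\epsilon\Gamma/K>0$. The unconditional MSE is thus never larger, and is strictly smaller wherever that of $\widehat\theta_w$ is finite. If the latter is infinite everywhere, then $\bar Y$ dominates. ∎

**Proof of Lemma 3.** Let $h=(a+1)/2\in[5/2,3)$ and $c_0=(3-h)/2$. For a constant $L\ge1$ to be chosen, define
$$\Omega=L+v^{2h}+x^2+(1+y^2)^{h/3},\qquad R=\Omega^{1/(2h)},\qquad f=\frac{hx}\Omega,\qquad g=\frac{3y}\Omega.$$
Letter subscripts denote derivatives, and $\lesssim$ hides constants that do not depend on $L$. We have $v\le R$, $|x|\le R^h$ and $\langle y\rangle\le R^3$, as well as
$$|\Omega_x|\lesssim\Omega R^{-h},\qquad|\Omega_y|+|y\Omega_{yy}|\lesssim\Omega R^{-3},\qquad\Omega_b=2hbv^{2h-2}. \tag{9}$$
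Since $hx\Omega_x+3y\Omega_y\le2h\Omega$,
$$f_x+g_y\ge(3-h)/\Omega=2c_0/\Omega. \tag{10}$$

Set $\Psi=b(3v^{-5}-v^{-3})/2$. The certificate is
$$\begin{aligned}
p&=p_1+p_2,\qquad p_1=\tfrac{15}2bv^{-7}f,\qquad p_2=6hyv^{2h-3}/\Omega^2,\\
q&=\Psi f_x+(b/v)(g_y-c_0/\Omega),\\
\gamma&=\gamma_1+\gamma_2,\qquad\gamma_1=v^{-3}/\Omega,\qquad\gamma_2=v^{2h-1}/\Omega^2.
\end{aligned}$$
The boundedness requirements and (C4) follow from (9).

*Condition (C1).* We use the identities
$$(b/v)'=v^{-3},\qquad\Psi'=v^{-3}-\tfrac{15}2b^2v^{-7},\qquad(b/v)g_b=-b^2p_2.$$
The last one cancels $b^2\partial_yp_2$ against $(b/v)g_{yb}$. This leaves
$$\mathcal Xp+q_b=\frac{f_x+g_y-c_0/\Omega}{v^3}+\frac{2hc_0b^2v^{2h-3}}{\Omega^2}+b^2\partial_yp_1+b\,\partial_xp_2+\Psi f_{xb}.$$
By (9), (10) and $b^2=v^2-1$, this is at least $c_0\gamma-C(E_1+E_2+E_3)$, where $C$ does not depend on $L$ and
$$E_1=v^{-4}R^{-h-3},\qquad E_2=v^{2h-2}R^{3-5h},\qquad E_3=v^{2h-3}R^{-4h}.$$
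We always have $E_1/\gamma_1\le R^{h-3}$. For the other two terms there are two cases.

- If $v\le R^{2/3}$, then $E_2/\gamma_1=v^{2h+1}R^{3-3h}\le R^{-1/2}$ and $E_3/\gamma_1=(v/R)^{2h}\le R^{-1}$.
- If $v>R^{2/3}$, then $E_2/\gamma_2=R^{3-h}/v\le R^{-1/6}$ and $E_3/\gamma_2=v^{-2}\le R^{-1}$.

Since $R\ge L^{1/(2h)}$, condition (C1) holds for large $L$.

*Condition (C2).* We have $p_1^2v^a\lesssim v^{a-12}/\Omega\le\gamma_1$. Also $|p_2|+|q|\lesssim1/\Omega$, so $(p_2^2+q^2)v^a\lesssim\gamma_2$.

*Condition (C3).* By (9),
$$|\partial_xp_1|\lesssim\gamma_1,\quad v|\partial_yp_1|\lesssim E_1,\quad|\partial_xp_2|\lesssim E_2,\quad v|\partial_yp_2|\lesssim\gamma_2,\quad v|q_y|\lesssim\frac{v}{R^3\Omega}.$$
Only the last bound remains to be compared with $\gamma$. It is at most $\gamma_1$ when $v\le R^{3/4}$. Otherwise its ratio to $\gamma_2$ is $v^{2-2h}R^{2h-3}\le R^{(h-3)/2}\le1$. ∎

**Proof of Lemma 4.** Write $z=(x,y)\in\mathbb R^{r+1}$ and $\ell(b)=(b,|b|^2)$, so that $\mathcal X=\sum_i\ell_i(b)\partial_{z_i}$. The functions $\ell_i$ are linearly independent. We can therefore choose smooth compactly supported functions $\psi_j$ with $\int\ell_i\psi_j\,db=\delta_{ij}$.

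Let $\chi$ be a smooth radial probability density supported in the unit ball. A smooth compactly supported function with zero integral is the divergence of a smooth compactly supported field. Choose such fields $u_{ij}(b)$ with
$$\operatorname{div}u_{ij}=\delta_{ij}\chi-\ell_i\psi_j.$$

Fix $a'>\max(a,r)$, and let $\nu$ be the probability density proportional to $v^{-a'}$. Put
$$u_0(b)=b\int_0^1(\nu-\chi)(sb)\,s^{r-1}ds,$$
so that $\operatorname{div}u_0=\nu-\chi$. For $|b|\ge1$, equality of the total masses gives $u_0(b)=-b\int_1^\infty\nu(sb)s^{r-1}ds$. Hence $b^\top u_0\le0$ there, and $|u_0|\le Cv^{1-a'}$ everywhere.

With $\Omega=L+v^4+|z|^2$ and $f_j=z_j/\Omega$, define
$$p=\sum_j\psi_jf_j,\qquad q=\sum_{i,j}u_{ij}\,\partial_{z_i}f_j+\frac{u_0}{2\Omega},\qquad\gamma=\frac\nu\Omega.$$
Then
$$\mathcal Xp+\operatorname{div}_bq=\chi\operatorname{div}_zf+\frac{\nu-\chi}{2\Omega}+\sum_{i,j}u_{ij}^\top\nabla_b\partial_{z_i}f_j-\frac{2v^2\,b^\top u_0}{\Omega^2}.$$
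Since $r\ge2$, we have $\operatorname{div}_zf\ge(r-1)/\Omega\ge1/\Omega$. The first two terms thus sum to at least $\gamma/2$.

The last two terms have a nonnegative sum for $b$ outside a fixed ball. Inside it they are bounded in absolute value by $C/\Omega^2\le C\gamma/L$, with constants that do not depend on $L$. This proves (C1) for large $L$.

For the compactly supported terms, (C2) and (C3) follow because the $z$-derivatives of $f$ of order $i=0,1,2$ are $O(\Omega^{-(i+1)/2})$. For $u_0/\Omega$, they follow from $a'>a$, $|\partial_y\Omega|\le2\Omega^{1/2}$ and $v^2\le\Omega^{1/2}$. Condition (C4) and the boundedness requirements follow from the same bounds and $|\nabla_b\Omega|\le4\Omega$. ∎

**Proof of Lemma 5.** Let $\delta$ be the posterior mean. By Jensen's inequality, its $G$-averaged MSE is at most $\mathbb EU^2$ for every $z$.

Suppose that some estimator dominates $\delta$, and let $\delta_1$ be its average with $\delta$. By strict convexity and mutual absolute continuity, $\mathcal D=\mathrm{MSE}(\delta)-\mathrm{MSE}(\delta_1)$ is positive $\pi$-almost everywhere.

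Let $f\in L^2(\mathbb R^d)$ be real and bounded. Write $\mathbb E_*$ for posterior expectation, with primes denoting an independent posterior draw. Completing the square gives
$$\mathbb E_*\big[f^2\{(\delta-\theta)^2-(\delta_1-\theta)^2\}\big]\le\frac{\{\mathbb E_*[f^2(\theta-\delta)]\}^2}{\mathbb E_*f^2},$$
where $0/0=0$. Moreover,
$$\mathbb E_*[f^2(\theta-\delta)]=\tfrac12\mathbb E_*[(\theta-\theta')(f-f')(f+f')].$$
By the Cauchy–Schwarz inequality, the ratio above is therefore at most $\mathbb E_*[(\theta-\theta')^2(f-f')^2]$. Integrating against the marginal measure of the data yields
$$\int\mathcal Df^2\,d\pi\le\mathbb E\Big[U^2\int\{f(z+W)-f(z)\}^2dz\Big]. \tag{11}$$

For $j\ge2$, let $\mathcal A_j=\{1/j\le|\omega|\le1\}$ and define
$$I_j=\int_{\mathcal A_j}\frac{d\omega}{\psi(\omega)},\qquad f_j(z)=\frac1{I_j}\int_{\mathcal A_j}\frac{\cos\omega^\top z}{\psi(\omega)}\,d\omega.$$
Each $f_j$ is bounded and square integrable. By Plancherel's theorem, the right side of (11) for $f=f_j$ is at most $2(2\pi)^d/I_j$, which tends to zero. However, $f_j\ge\cos1$ on the unit ball, so the left side is at least $\cos^2(1)\int_{|z|\le1}\mathcal D\,d\pi>0$. This is a contradiction. ∎
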